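# Learning the Best Compressed-State Feedback for Stable Networks in the Small-Loss Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadamoto, Chakrabortty and Imura learn a linear quadratic regulator (LQR) for an unknown stable network from a projected state. They bound its cost to first order in the projection error $\epsilon$, relative to a reduced model that is assumed stable. We give a modified scheme that learns the best bounded gain on the projected state. Gains are compared by their LQR cost from the given initial state plus a positively weighted cost of actuator impulses. Suppose that the best admissible gain has small excess cost over the unconstrained optimum, and that the data are sufficiently exciting and accurate to a small level $\delta$. Then every iterate stabilizes the network, and the square root of its excess cost approaches the global minimum at rate $3^{-k}$, up to $O(\sqrt m\,\delta\log(1/\delta))$ for $m$ inputs. Thresholds and constants depend polynomially on bounds for the norms, decay time, excitation and weights, and not on the state dimension. One trajectory with $O(m\log^2(m/\delta))$ samples suffices. For small $\epsilon$ and sufficiently accurate data, the excess cost is $O(m\epsilon^4\log^4(1/\epsilon))$ for symmetric networks with a compatible state weight. Without symmetry it is $O(m\epsilon^2)$ for a variant that records only the projected state. Both exponents are sharp.

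## I. Introduction

Policy iteration for LQR goes back to Kleinman [2]. Its off-policy form [3] finds the optimal gain of an unknown plant from one batch of data. For $n$ states it fits about $n^2/2$ parameters and needs data that are rich in every direction. A large network with few actuators rarely supplies such data, because most of its directions are barely excited.

Sadamoto, Chakrabortty and Imura [1] turned this into an advantage by learning from a compressed state $\xi=Px$. Their gain is optimal when the compression is lossless. For lossy compression, their main theorem gives stability and a first-order cost bound, under hypotheses on the unknown reduced model and on the learned gain. It does not say whether the iteration converges, how far the result is from the true optimum, or whether another gain on $\xi$ would do better.

Later work treats parts of these questions. Mukherjee, Bai and Chakrabortty [4] obtain first-order bounds for singularly perturbed plants. Werner and Peherstorfer [5] stabilize a plant with a number of samples set by its intrinsic dimension. Certainty equivalence has excess cost quadratic in the parameter error [6]. Perdomo et al. [7] give a dimension-free version in discrete time, with exponent $2-o(1)$ in the prediction error. It concerns full-state gains and needs a model that is also close in operator norm, which compressed data need not provide.

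Finding the best gain on $\xi$ is a static output feedback problem [8]. Even with a known model it is nonconvex, and gradient methods are in general only guaranteed to reach stationary points [9]. Stabilization under bounds on the gain is NP-hard [10]. Convex surrogates that imitate the centralized optimum are studied in [11], [12].

We show that this problem can be solved globally, and from data, when the plant is stable and the best admissible gain has small excess cost (Theorem 2). The proof rests on two facts that we have not found in the literature.

- Damping the poorly excited directions of a fitted model makes it uniformly stable without spoiling its predictions, however ill-conditioned the data are (Lemmas 3 and 4).
- The cost is convex on the set of bounded gains that nearly reproduce the optimal input along the optimal trajectories (Lemma 6). Such gains may be far from the optimal gain in norm.

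The other ingredients are known. The fit is a ridge version of dynamic mode decomposition with control [13]; see [14] for ridge regularization in data-driven LQR and [15] for stabilization of fitted models. Our iteration is a constrained form of the Anderson–Moore iteration [16], and its first step is Kosut's design [11]. Our guarantees concern this modified scheme, not the algorithm of [1].

Section II states the problem and Section III builds the algorithm. Section IV proves the main theorem and bounds the loss in terms of $\epsilon$. Section V covers semi-stable networks, Section VI gives examples, and Section VII concludes.

**Notation:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, spectral and Frobenius norms, and $\Phi(A,B)=\int_0^\infty e^{At}BB^\top e^{A^\top t}dt$. Signals are identified with their Laplace transforms, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$-norm. For a matrix-valued signal $f$, put
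$$\|f\|_2^2=\int\|f(t)\|_{\rm F}^2\,dt,\qquad \|f\|_w=\sup_{|q|=1}\|q^\top f\|_2 .$$
For a real matrix $K$ and a stable transfer matrix $T$,
$$\|Kf\|_2\le\|K\|_{\rm F}\|f\|_w,\qquad \|f(s)T(s)\|_w\le\|f\|_w\|T\|_\infty. \tag{1}$$
For $\delta,\epsilon\in(0,\frac12]$ we abbreviate $\bar\delta=\delta\log(1/\delta)$ and $\bar\epsilon=\epsilon\log(1/\epsilon)$.

## II. Problem Setup

### A. Brief Review of Learning from a Compressed State

Consider
$$\dot x=Ax+Bu,\quad x(0)=x_0,\qquad J=\int_0^\infty \big(x^\top Qx+|u|^2\big)\,dt, \tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $Q\succeq0$. The input weight has been normalized to $I$ by rescaling $u$.

**Assumption 1.** The pair $(A,B)$ is unknown and $x$ is measured. For some $\mu\ge1$, the quantities $\|A\|,\|B\|,|x_0|,\|Q\|$ are at most $\mu$, and $\|e^{At}\|\le\mu e^{-t/\mu}$ for $t\geq0$.

Every plant with Hurwitz $A$ satisfies these bounds for some $\mu$. Let $P\in\mathbb R^{\hat n\times n}$ have orthonormal rows, and put $\Pi=I-P^\top P$. As in [1], the compression error is a number $\epsilon$ such that
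$$\|\Pi x\|_2\le\epsilon\quad\text{whenever }\|u\|_2\le1. \tag{3}$$
Let $\hat J$ denote the cost of a gain on the reduced model $(PAP^\top,PB,Px_0)$ with weight $PQP^\top$.

**Theorem 1** ([1, Theorem 3]). *Let $PAP^\top$ be Hurwitz and let $\hat F$ be an iterate of the algorithm of [1]. If $\epsilon$ satisfies a small-gain inequality involving $A,B,P,\hat F$, then $A-B\hat FP$ is Hurwitz and $J^{1/2}\le\hat J^{1/2}+\gamma\epsilon$ for some $\gamma\geq0$.*

We quote this only for comparison. Both $\hat J$ and $\gamma$ depend on the learned gain, and neither is bounded in advance.

### B. Purpose and Approach

For a stabilizing law $u=-Fx$, write $J(F)=x_0^\top W_Fx_0$, where $W_F$ is the cost matrix. Let $F_\star=B^\top W_\star$ be the LQR gain and $A_\star=A-BF_\star$. Fix $\eta\in(0,1]$ and define the excess cost
$$\mathcal E(F)=\operatorname{tr}\big[B_0^\top(W_F-W_\star)B_0\big],\qquad B_0=[\,x_0\ \ \eta B\,],$$
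with $\mathcal E(F)=\infty$ if $F$ is not stabilizing. It accounts for the initial state and, with weight $\eta^2$, for an impulse at each actuator. Since $W_F\succeq W_\star$, we have $J(F)-J(F_\star)\le\mathcal E(F)$.

Let $\mathcal K$ be a nonempty compact convex set of gains of norm at most $\beta$. The main case is
$$\mathcal K_P=\{\hat FP:\|\hat F\|\le\beta\},$$
but a prescribed sparsity pattern is also allowed. The unavoidable loss is
$$\rho=\inf_{F\in\mathcal K}\mathcal E(F)^{1/2}.$$
Our purpose is to attain $\rho$ from data. We allow the projection $L$ used for learning to differ from the projection $P$ used for feedback.

Throughout, $C\ge1$ denotes a number bounded by a universal polynomial in $\mu$, $\beta$, $1/\eta$ and the constant $\kappa$ of Assumption 2 below. It may change from line to line, and it never depends on a dimension, on $\delta$ or on $\epsilon$. A matrix $\mathsf A$ is *uniformly stable* if $\|\mathsf A\|\le C$ and $\|e^{\mathsf At}\|\le Ce^{-t/C}$.

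## III. Proposed Algorithm

### A. A Sufficient Condition on the Data

We begin with elementary estimates. The eigenvalue bound in ii) is a standard Cayley transform argument; compare [17].

**Lemma 1.** *Let $\mathsf A$, $\mathsf B$ and $\mathsf Q\succeq0$ have norm at most $C$.*

*i) If $0\preceq V\preceq CI$ and $\mathsf A^\top V+V\mathsf A\preceq-I/C$, then $V\succeq I/C$ and $\mathsf A$ is uniformly stable.*

*ii) Let $\mathsf A$ be uniformly stable, let $\mathsf B$ have $p$ columns, and put $\Gamma=\Phi(\mathsf A,\mathsf B)$. For each integer $l\ge1$, the $(pl+1)$-th largest eigenvalue of $\Gamma$ is at most $Ce^{-l/C}$, and for all $q$,*
$$|\Gamma^{1/2}\mathsf A^\top q|\le2l\,|\Gamma^{1/2}q|+Ce^{-l/C}|q|. \tag{4}$$

*iii) If $\mathsf A$ is uniformly stable, the LQR gain $\mathsf F$ of $(\mathsf A,\mathsf B,\mathsf Q)$ has norm at most $C$, and $\mathsf A-\mathsf B\mathsf F$ is uniformly stable.*

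*Proof.* i) Testing the inequality on the eigenvectors of $V$ gives $V\succeq I/C$. Then $x^\top Vx$ is a Lyapunov function with decay rate $1/C$.

ii) Put $\mathsf T=(I+\mathsf A)(I-\mathsf A)^{-1}$ and $b=\sqrt2(I-\mathsf A)^{-1}\mathsf B$. The Lyapunov equation becomes $\Gamma=\mathsf T\Gamma\mathsf T^\top+bb^\top$. For $\mathsf B=I$ we have $I/C\preceq bb^\top\preceq\Gamma\preceq CI$, which shows $\|\mathsf T^l\|\le Ce^{-l/C}$. For general $\mathsf B$, the matrix $\Gamma-\mathsf T^l\Gamma(\mathsf T^l)^\top$ has rank at most $pl$, which gives the eigenvalue bound.

Iterating $I-\mathsf A=2I-\mathsf T(I-\mathsf A)$ yields
$$\mathsf A=-I-2\sum_{i=1}^{l-1}(-\mathsf T)^i-(-\mathsf T)^l(I-\mathsf A).$$
Since $\mathsf T^i\Gamma(\mathsf T^i)^\top\preceq\Gamma$, inequality (4) follows.

iii) The Riccati solution $W$ is at most the open-loop cost matrix, so $\|W\|,\|\mathsf F\|\le C$. Put $\mathsf A_c=\mathsf A-\mathsf B\mathsf F$, $V=\Phi(\mathsf A^\top,I)$ and $c=2\|V\mathsf B\|^2$. Then
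$$\mathsf A_c^\top W+W\mathsf A_c\preceq-\mathsf F^\top\mathsf F,\qquad \mathsf A_c^\top V+V\mathsf A_c\preceq-\tfrac12I+c\,\mathsf F^\top\mathsf F.$$
Apply i) to $V+cW$. ∎

Inequality (4) bounds the derivative of $q^\top e^{\mathsf At}\mathsf B$ in $\mathcal L_2$ by the signal itself, up to a small remainder.

During exploration we allow an unknown disturbance, so that $\dot x=Ax+Bu+d$. Let $z=(x,u)$. From $N$ intervals of length $h$, form the matrices $Z$ and $D$ with columns
$$h^{-1/2}\int_{ih}^{(i+1)h}z\,dt\qquad\text{and}\qquad h^{-1/2}\big(x((i+1)h)-x(ih)\big).$$
Let $X$ be the first $n$ rows of $Z$. We compare the data with the reference responses
$$\Psi(t)=e^{\mathcal At}\mathcal B,\quad \mathcal A=\begin{bmatrix}A&B\\0&-I\end{bmatrix},\quad \mathcal B=\begin{bmatrix}x_0&0\\0&I\end{bmatrix},\quad \Phi_0=\Phi(\mathcal A,\mathcal B).$$
The matrix $\mathcal A$ is uniformly stable.

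**Assumption 2.** For some $\delta\in(0,\frac12]$ and $\kappa\ge1$,
$$\|D-[A\ B]Z\|\le\kappa\delta,\qquad \kappa^{-1}(\Phi_0+\delta^2I)\preceq ZZ^\top+\delta^2I\preceq\kappa(\Phi_0+\delta^2I). \tag{5}$$

This asks that each direction be excited about as much as in the reference responses, down to level $\delta$. It requires neither controllability nor full rank of $Z$. One experiment achieves it for every plant satisfying Assumption 1.

**Lemma 2.** *There is a $C_0$, polynomial in $\mu$, with the following property. Let $h^{-1}\ge C_0\log(1/\delta)$, and let $\tau\ge C_0\log(m/\delta)$ be a multiple of $h$. Apply $u=0$ on $[0,\tau)$ and $u(t)=e^{-(t-i\tau)}e_i$ on $[i\tau,(i+1)\tau)$ for $i=1,\dots,m$, where $e_i$ is the $i$-th unit vector. If $\|d\|_2\le\delta$, then Assumption 2 holds with $\kappa\le C_0$, and at most $C_0m\log(1/\delta)$ singular values of $X$ exceed $\delta$.*

*Proof.* In this proof $C$ depends only on $\mu$. Cauchy–Schwarz gives $\|D-[A\ B]Z\|_{\rm F}\le\|d\|_2$.

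Let $z_0$ be the concatenation of the $m+1$ columns of $\Psi|_{[0,\tau)}$, and let $Z_0$ be its data matrix. Since $\|e^{A\tau}\|\le\frac12$, the undisturbed state at the end of each window has norm at most $2\|\Psi(\tau)\|$, by induction. The difference $z-z_0$ consists of the free responses to these states and the response to $d$. Hence
$$\|Z-Z_0\|_{\rm F}\le\|z-z_0\|_2\le C\sqrt m\,e^{-\tau/C}+\mu^2\delta\le C\delta.$$

For a unit vector $q$, the number $|Z_0^\top q|$ is the $\mathcal L_2$-norm of the interval averages of $q^\top\Psi$ on $[0,\tau)$. Poincaré's inequality gives
$$|\Phi_0^{1/2}q|\ \ge\ |Z_0^\top q|\ \ge\ |\Phi_0^{1/2}q|-Ce^{-\tau/C}-\tfrac h\pi|\Phi_0^{1/2}\mathcal A^\top q|.$$
Use (4) with $l=\lceil C\log(1/\delta)\rceil$, and take $C_0$ so large that $2lh\le1$. The right side is then at least $\frac12|\Phi_0^{1/2}q|-C\delta$, and (5) follows.

Finally, $Z_0Z_0^\top\preceq\Phi_0$, so by Lemma 1 at most $(m+1)l$ singular values of $Z_0$ exceed $\delta/2$. At most $C$ singular values of $Z-Z_0$ do so. Weyl's inequality gives the count for $Z$, and hence for $X$. ∎

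### B. Construction of a Stable Model from Data

Let $L\in\mathbb R^{r\times n}$ have orthonormal rows and satisfy
$$\|(I-L^\top L)X\|\le2\kappa\delta. \tag{6}$$
The default choice takes as rows the left singular vectors of $X$ with singular value above $\delta$. Define
$$\mathcal L=\operatorname{diag}(L,I_m),\quad\mathcal N=I-\mathcal L^\top\mathcal L,\quad S=ZZ^\top+\delta^2I,\quad \hat S=\mathcal LS\mathcal L^\top,\quad M=\delta^2\hat S^{-1}.$$
Then $0\prec M\preceq I$, and $M$ is small on well-excited directions. Let $M_1$ be its leading $r\times r$ block. The model is computed in three steps:
$$\begin{aligned}
&[A_r\ B_r]=LDZ^\top\mathcal L^\top\hat S^{-1},\\
&A_rY+YA_r^\top-YM_1Y+I=0,\qquad Y\succ0,\\
&[\tilde A\ \tilde B]=[A_r\ B_r]-Y[I\ \ 0]M.
\end{aligned}\tag{7}$$
The Riccati equation has a unique positive definite solution because $M_1\succ0$.

**Lemma 3.** *Under Assumptions 1–2 and (6), $\tilde A$ is uniformly stable and*
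$$[\tilde A\ \tilde B]=L[A\ B]\mathcal L^\top+\tilde\Lambda M^{1/2},\qquad\|\tilde\Lambda\|\le C. \tag{8}$$

*Proof.* **Step 1: the regression.** Put $\Theta=L[A\ B]\mathcal L^\top$. By (5) and (6), $LD=\Theta\mathcal LZ+D_1$ with $\|D_1\|\le C\delta$. Therefore
$$[A_r\ B_r]=\Theta+\Lambda M^{1/2},\qquad\Lambda=-\Theta M^{1/2}+\delta^{-1}D_1Z^\top\mathcal L^\top\hat S^{-1/2}. \tag{9}$$
Here $\|\Lambda\|\le C$, because $\|Z^\top\mathcal L^\top\hat S^{-1/2}\|\le1$.

**Step 2: $\mathcal A$ preserves well-excited directions.** Put $\mathcal M=\delta^2(\Phi_0+\delta^2I)^{-1}$ and $a=\|\mathcal A\|$. Multiplying the Lyapunov equation of $\Phi_0$ by $\mathcal M/\delta$ on both sides gives
$$\mathcal M\mathcal A(I-\mathcal M)+(I-\mathcal M)\mathcal A^\top\mathcal M=-\Omega,\qquad\Omega=\delta^{-2}\mathcal M\mathcal B\mathcal B^\top\mathcal M\succeq0.$$
Thus $\|\Omega\|\le2a$, and $z^\top\Omega z\le2a|\mathcal Mz|$ for unit $z$. Since $\Omega\succeq0$, we get $|\Omega z|^2\le4a^2|\mathcal Mz|$. Applying the identity to $z$ now yields
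$$|\mathcal M\mathcal Az|\le2a|\mathcal Mz|+|\Omega z|\le4a|\mathcal Mz|^{1/2}. \tag{10}$$

**Step 3: leakage out of the retained subspace.** By (6), $\|\mathcal NS^{1/2}\|\le C\delta$. With the lower bound in (5), this gives $\|\mathcal N\mathcal M^{-1/2}\|\le C$, that is, $\mathcal N\preceq C\mathcal M$. It also gives
$$\|S^{-1/2}\mathcal L^\top\hat S^{1/2}\|=\|S^{-1/2}\mathcal L^\top\mathcal LS^{1/2}\|=\|I-S^{-1/2}\mathcal NS^{1/2}\|\le C.$$
With the upper bound in (5), it follows that $\mathcal L\mathcal M\mathcal L^\top\preceq CM$.

Take a unit $y\in\mathbb R^r$, and put $z=(L^\top y,0)$ and $\lambda=y^\top M_1y\le1$. Then $|\mathcal Mz|^2\le z^\top\mathcal Mz\le C\lambda$, and (10) gives
$$|(I-L^\top L)AL^\top y|^2=|\mathcal N\mathcal Az|^2\le C|\mathcal Az|\,|\mathcal M\mathcal Az|\le C\lambda^{1/4}.$$
Together with (9), this shows $|L^\top A_ry-AL^\top y|\le C\lambda^{1/8}$.

**Step 4: the bound on $Y$.** Let $V=L\Phi(A^\top,I)L^\top$, so that $I/C\preceq V\preceq CI$. By Step 3 and Young's inequality,
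$$2y^\top VA_ry\le-1+C\lambda^{1/8}\le-\tfrac12+c\lambda$$
for some $0<c\le C$. Put $Y_0=cV^{-1}$ and $A_0=A_r-Y_0M_1$. Then $A_0^\top V+VA_0\preceq-\frac12I$, so $A_0$ is uniformly stable. The Riccati equation can be rewritten as
$$A_0Y+YA_0^\top=(Y-Y_0)M_1(Y-Y_0)-I-Y_0M_1Y_0.$$
Hence
$$Y\preceq\int_0^\infty e^{A_0t}(I+Y_0M_1Y_0)e^{A_0^\top t}dt\preceq CI.$$
This and (9) prove (8). Finally, $\tilde AY+Y\tilde A^\top=-I-YM_1Y\preceq-I$, so Lemma 1 applies to $\tilde A^\top$. ∎

The difference between $\tilde A$ and $LAL^\top$ need not be small, and $LAL^\top$ may be unstable. The model nevertheless predicts well. Write
$$[g\ \ G]=(sI-A)^{-1}[x_0\ \ B],\qquad[\tilde g\ \ \tilde G]=L^\top(sI-\tilde A)^{-1}[Lx_0\ \ \tilde B].$$

**Lemma 4.** *Under the hypotheses of Lemma 3,*
$$\|g-\tilde g\|_w\le C\delta,\qquad\Big\|\frac{G-\tilde G}{s+1}\Big\|_w\le C\delta,\qquad\|G-\tilde G\|_w\le C\bar\delta.$$

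*Proof.* Define $\tilde{\mathcal A}$ like $\mathcal A$, using $(\tilde A,\tilde B)$. It is uniformly stable. By (8),
$$\Xi:=\mathcal L\mathcal A-\tilde{\mathcal A}\mathcal L=\mathcal L\mathcal A\mathcal N-[I\ \ 0]^\top\tilde\Lambda M^{1/2}\mathcal L.$$
We have $\|M^{1/2}\mathcal LS^{1/2}\|=\delta$, $\|\mathcal NS^{1/2}\|\le C\delta$ and $\Phi_0\preceq\kappa S$. Hence $\|\Xi\Psi\|_w$ and $\|\mathcal N\Psi\|_w$ are at most $C\delta$.

With $\tilde\Psi(t)=\mathcal L^\top e^{\tilde{\mathcal A}t}\mathcal L\mathcal B$, variation of constants gives
$$\Psi(t)-\tilde\Psi(t)=\mathcal N\Psi(t)+\mathcal L^\top\int_0^te^{\tilde{\mathcal A}t'}\,\Xi\Psi(t-t')\,dt'.$$
By Minkowski's inequality, $\|\Psi-\tilde\Psi\|_w\le C\delta$. The state rows of $\Psi-\tilde\Psi$ are $[g-\tilde g,\ (G-\tilde G)/(s+1)]$, which proves the first two bounds.

Now apply (4) to the parallel connection of the two systems, with the vector $(q,-\mathcal Lq)$ and $l=\lceil C\log(1/\delta)\rceil$. It shows that the time derivative of $\Psi-\tilde\Psi$ has $w$-norm at most $C\bar\delta$. The last $m$ columns of $\Psi-\tilde\Psi$ vanish at $t=0$, so the third bound follows. ∎

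### C. Damped Projected Policy Iteration

---

**Algorithm 1**

**Data Collection.** Record $x_0$, $Z$ and $D$, for instance by the experiment of Lemma 2.

**Preconditioning.**

1. Choose $L$ satisfying (6).
2. Compute $(\tilde A,\tilde B)$ by (7). Put $\tilde Q=LQL^\top$ and $\tilde B_0=[Lx_0\ \ \eta\tilde B]$.

**Policy Improvement.**

3. Let $K_\star$ be the LQR gain of $(\tilde A,\tilde B,\tilde Q)$. Set $K_0=K_\star$ and $k=0$.
4. Compute the cost matrix $W_k$ of $K_k$ on the model, and $\Gamma_k=\Phi(\tilde A-\tilde BK_k,\tilde B_0)$.
5. Choose any
$$F_{k+1}\in\arg\min_{F\in\mathcal K}\big\|(FL^\top-\tilde B^\top W_k)\Gamma_k^{1/2}\big\|_{\rm F}.$$
Set $K_{k+1}=F_{k+1}L^\top$, increase $k$ and go to Step 4.

---

With the shortest and coarsest experiment allowed by Lemma 2 and the default $L$, we have $N\le Cm\log^2(m/\delta)$ and $r\le Cm\log(1/\delta)$. For $\mathcal K=\mathcal K_P$, the dimension $n$ enters only through one thin SVD and through multiplication of the data, $Q$ and $P$ by $L$ or $L^\top$. Each iteration solves two $r\times r$ Lyapunov equations and a convex problem in $m\hat n$ unknowns. The order $r$ may exceed $\hat n$, but the resulting controller reads only $\xi$.

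## IV. Robustness Analysis

### A. Convergence to the Best Admissible Gain

Put $\tilde A_\star=\tilde A-\tilde BK_\star$. By Lemmas 1 and 3, $A_\star$ and $\tilde A_\star$ are uniformly stable and $\|F_\star\|,\|K_\star\|\le C$. Define
$$T_F=(F-F_\star)(sI-A_\star)^{-1}B_0,\qquad\tilde T_K=(K-K_\star)(sI-\tilde A_\star)^{-1}\tilde B_0.$$
These are the input errors that a gain makes along the optimal trajectories of the plant and of the model.

**Lemma 5.** *Under the hypotheses of Lemma 3, if $\|F\|\le C$ then $\|T_F-\tilde T_{FL^\top}\|_2\le C\sqrt m\,\bar\delta$. For the first column alone the bound is $C\sqrt m\,\delta$.*

*Proof.* Let $\mathbf x,\mathbf u$ collect the optimal trajectories of the plant from the columns of $B_0$. Let $\tilde{\mathbf x},\tilde{\mathbf u}$ collect those of the model from $\tilde B_0$, with the state lifted by $L^\top$. Then
$$\mathbf x=[g\ \ \eta G]+G\mathbf u,\qquad\tilde{\mathbf x}=[\tilde g\ \ \eta\tilde G]+\tilde G\tilde{\mathbf u}.$$
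Put $\mathbf v=\tilde{\mathbf u}-\mathbf u$ and $\mathbf e=[g-\tilde g\ \ \eta(G-\tilde G)]+(G-\tilde G)\tilde{\mathbf u}$, so that $\mathbf x=\tilde{\mathbf x}+\mathbf e-G\mathbf v$. Since $\|(s+1)\tilde{\mathbf u}\|_\infty\le C$, Lemma 4 and (1) give $\|\mathbf e\|_w\le C\bar\delta$.

Both inputs are optimal among all $\mathcal L_2$ inputs, so
$$\langle G\mathbf v,Q\mathbf x\rangle+\langle\mathbf v,\mathbf u\rangle=0=\langle\tilde G\mathbf v,Q\tilde{\mathbf x}\rangle+\langle\mathbf v,\tilde{\mathbf u}\rangle.$$
Subtracting and discarding the term $-\langle G\mathbf v,QG\mathbf v\rangle\le0$ gives
$$\|\mathbf v\|_2^2\le\langle G\mathbf v,Q\mathbf e\rangle+\langle(G-\tilde G)\mathbf v,Q\tilde{\mathbf x}\rangle.$$
With norms and adjoints taken on the imaginary axis, this implies
$$\|\mathbf v\|_2\le\|G^*Q\mathbf e\|_2+\Big\|\big((s+1)\tilde{\mathbf x}\big)^*Q\,\frac{G-\tilde G}{s+1}\Big\|_2.$$

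Each of $G$ and $(s+1)\tilde{\mathbf x}$ is a constant matrix of Frobenius norm at most $C\sqrt m$ plus the transform of a kernel of Frobenius norm at most $C\sqrt m\,e^{-t/C}$. Minkowski's inequality, (1) and Lemma 4 therefore give $\|\mathbf v\|_2\le C\sqrt m(\|\mathbf e\|_w+\delta)$. The claim follows from (1) and
$$T_F-\tilde T_{FL^\top}=(F\mathbf x+\mathbf u)-(F\tilde{\mathbf x}+\tilde{\mathbf u})=F(\mathbf e-G\mathbf v)-\mathbf v.$$
The same argument applies to the first column alone, for which $\|\mathbf e\|_w\le C\delta$. ∎

The next lemma concerns the shape of the cost. For stabilizing $F$, define
$$\langle\Delta,\Delta'\rangle_{[F]}=\operatorname{tr}\big[\Delta\,\Phi(A-BF,B_0)\,\Delta'^\top\big].$$
Let $\|\cdot\|_\star$ be the seminorm of this form at $F_\star$, so that $\|F-F_\star\|_\star=\|T_F\|_2$. Put $H=\eta^{-1}[0\ \ I_m]^\top$, so that $B=B_0H$. For complex $m\times(m+1)$ matrices let
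$$\psi(T)=(I+TH)^{-1}T,\qquad\mathcal U=\{T:\|T\|\le\theta\eta\},\qquad\theta=\tfrac1{100}.$$

**Lemma 6.** *The map $\psi$ is 2-Lipschitz on $\mathcal U$ in the Frobenius norm. Under Assumption 1, for each $b\le C$ there is $\rho_0\ge1/C$ such that the following hold whenever $\|F\|\le b$ and $\min\{\|T_F\|_2,\mathcal E(F)^{1/2}\}\le\rho_0$.*

*i) The gain $F$ is stabilizing, $T_F(j\omega)\in\mathcal U$ for all $\omega$, and $\mathcal E(F)^{1/2}=\|\psi(T_F)\|_2\ge\frac12\|T_F\|_2$.*

*ii) For every $\Delta$, both $\frac12d^2\mathcal E(F)[\Delta,\Delta]$ and $\langle\Delta,\Delta\rangle_{[F]}$ lie between $\frac78\|\Delta\|_\star^2$ and $\frac98\|\Delta\|_\star^2$.*

*Proof.* The resolvent identity gives
$$(sI-A+BF)^{-1}B_0=(sI-A_\star)^{-1}B_0\,(I+HT_F)^{-1}. \tag{11}$$
For stabilizing $F$, completion of squares and (11) give
$$\mathcal E(F)=\|(F-F_\star)(sI-A+BF)^{-1}B_0\|_2^2=\|\psi(T_F)\|_2^2.$$

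For all $\|F\|\le b$, the function $\omega\mapsto T_F(j\omega)$ vanishes at infinity and is Lipschitz in the spectral norm with a common constant $\ell\le C$. Suppose that it leaves $\mathcal U$. Then $\|T_F\|=\theta\eta$ at some frequency, so $\frac12\theta\eta\le\|T_F\|\le\frac32\theta\eta$ on an interval of length $\theta\eta/\ell$. On that interval $\|\psi(T_F)\|\ge\frac14\theta\eta$ if $F$ is stabilizing, because $T=(I+TH)\psi(T)$. Hence both $\|T_F\|_2^2$ and $\mathcal E(F)$ are at least $(\theta\eta)^3/(32\pi\ell)$. Choosing $\rho_0^2$ to be half of this number excludes this case.

By the maximum principle, $\|T_FH\|\le\theta$ on the closed right half-plane. Since
$$\det(I+T_FH)=\frac{\det(sI-A+BF)}{\det(sI-A_\star)},$$
the gain $F$ is stabilizing. The inequality in i) follows from $T=(I+TH)\psi(T)$.

For $T\in\mathcal U$, put $R_1=(I+TH)^{-1}$ and $R_2=(I+HT)^{-1}$. Their singular values lie in $[(1+\theta)^{-1},(1-\theta)^{-1}]$. Differentiation gives
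$$d\psi[V]=R_1VR_2,\qquad d^2\psi[V,V]=-2R_1VHR_1VR_2.$$
The first formula proves the Lipschitz claim, since $\mathcal U$ is convex. Moreover,
$$\tfrac12d^2\|\psi\|_{\rm F}^2[V,V]=\|R_1VR_2\|_{\rm F}^2+\operatorname{Re}\operatorname{tr}\big(\psi^*d^2\psi[V,V]\big).$$
Bound the two factors $V$ in the trace by their Frobenius norms and all other factors by their spectral norms. As $\|\psi\|\|H\|\le\theta/(1-\theta)$, the trace has modulus at most $2\theta(1-\theta)^{-4}\|V\|_{\rm F}^2$. The whole expression thus lies between $0.93\|V\|_{\rm F}^2$ and $1.07\|V\|_{\rm F}^2$.

The map $F\mapsto T_F$ is affine, with increment $V=\Delta(j\omega I-A_\star)^{-1}B_0$. Integration over $\omega$ proves the Hessian bound. By (11), $\langle\Delta,\Delta\rangle_{[F]}=\|VR_2\|_2^2$, which proves the other bound. ∎

No lower bound on a Gramian was used, so the lemma applies however weakly the network is controllable. We can now prove the main result.

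**Theorem 2.** *Let Assumptions 1–2 hold, and let $\mathcal K$ be a nonempty compact convex set of gains of norm at most $\beta$. There is a $C$, polynomial in $\mu,\kappa,\beta,1/\eta$, such that if*
$$\rho+\sqrt m\,\bar\delta\le1/C,$$
*then Algorithm 1 is well defined and, for every $k\ge1$:*

*i) $A-BF_k$ is Hurwitz;*

*ii) the excess cost satisfies*
$$\rho\ \le\ \mathcal E(F_k)^{1/2}\ \le\ (1+4\cdot3^{-k})\,\rho+C\sqrt m\,\delta\log(1/\delta). \tag{12}$$

*Proof.* By Lemma 3, Lemma 6 applies to the model as well as to the plant. Take $b=\max\{\beta,\|K_\star\|\}$ and a $\rho_0$ valid for both. Let $\zeta=C\sqrt m\,\bar\delta$ be the bound of Lemma 5 for $\|F\|\le b$. We may assume $\rho,\zeta\le\rho_0/100$. Write $\tilde{\mathcal E}$ for the excess cost of the model. In this proof $\|\cdot\|_\star$ and $\langle\cdot,\cdot\rangle_{[K]}$ refer to the model.

By Lemmas 5 and 6, every $F\in\mathcal K$ with $\|T_F\|_2,\|\tilde T_{FL^\top}\|_2\le\rho_0$ satisfies
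$$\big|\mathcal E(F)^{1/2}-\tilde{\mathcal E}(FL^\top)^{1/2}\big|\le2\zeta. \tag{13}$$

We first locate the minimizers. The set $\{F\in\mathcal K:\|T_F\|_2\le\rho_0\}$ is compact, consists of stabilizing gains, and contains every $F\in\mathcal K$ with $\mathcal E(F)^{1/2}\le\rho_0/2$. So $\rho$ is attained at some $F_\circ$. Then $\|T_{F_\circ}\|_2\le2\rho$ and $\|\tilde T_{F_\circ L^\top}\|_2\le2\rho+\zeta$, so (13) applies to $F_\circ$. By the same compactness argument, $\tilde{\mathcal E}$ has a global minimizer $K_\circ$ on the convex set $\mathcal KL^\top$, and
$$\tilde{\mathcal E}(K_\circ)^{1/2}\le\rho+2\zeta,\qquad\|K_\circ-K_\star\|_\star\le a:=2(\rho+2\zeta).$$

Put $\Delta_k=K_k-K_\circ$. We show by induction that $\|\Delta_k\|_\star\le3^{-k}a$. This holds for $k=0$. If it holds for $k$, every point of the segment from $K_\circ$ to $K_k$ has norm at most $b$ and lies within $2a\le\rho_0$ of $K_\star$ in the seminorm. Lemma 6 applies along this segment. In particular, $K_k$ stabilizes the model and Step 4 is well defined.

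Differentiating the Lyapunov equation of the cost matrix gives the usual formula [8]
$$\tfrac12d\tilde{\mathcal E}(K_k)[\Delta]=\langle K_k-\tilde B^\top W_k,\Delta\rangle_{[K_k]}.$$
The first-order conditions for $K_{k+1}$ and for $K_\circ$, each tested with the other point, therefore read
$$\tfrac12d\tilde{\mathcal E}(K_k)[\Delta_{k+1}]+\langle\Delta_{k+1}-\Delta_k,\Delta_{k+1}\rangle_{[K_k]}\ \le\ 0\ \le\ \tfrac12d\tilde{\mathcal E}(K_\circ)[\Delta_{k+1}].$$
Let $\mathcal H$ be the average of $\frac12d^2\tilde{\mathcal E}$ over the segment. Then
$$\langle\Delta_{k+1},\Delta_{k+1}\rangle_{[K_k]}\le\langle\Delta_k,\Delta_{k+1}\rangle_{[K_k]}-\mathcal H[\Delta_k,\Delta_{k+1}].$$
By Lemma 6, the symmetric form $\langle\cdot,\cdot\rangle_{[K_k]}-\mathcal H$ has modulus at most $\frac14\|\Delta\|_\star^2$ at $(\Delta,\Delta)$. Polarization gives
$$\tfrac78\|\Delta_{k+1}\|_\star^2\le\tfrac14\|\Delta_k\|_\star\|\Delta_{k+1}\|_\star.$$
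Since $\frac27<\frac13$, the induction is complete.

For $k\ge1$ we now have $\|\tilde T_{K_k}\|_2\le2a$ and $\|T_{F_k}\|_2\le2a+\zeta\le\rho_0$. Lemma 6 for the plant gives i). By (13) and the Lipschitz property of $\psi$,
$$\mathcal E(F_k)^{1/2}\le\tilde{\mathcal E}(K_\circ)^{1/2}+2\|\Delta_k\|_\star+2\zeta\le(1+4\cdot3^{-k})\rho+7\zeta.$$
The lower bound in (12) holds because $F_k\in\mathcal K$. ∎

In contrast to Theorem 1, there is no hypothesis on $PAP^\top$ or on the learned gain. The benchmark is the global optimum over $\mathcal K$ on the true plant. The compression error does not appear in (12), and it need not be small. For example, $\rho=0$ whenever $F_\star\in\mathcal K_P$. With exact data, $\delta$ can be made arbitrarily small at a polylogarithmic cost in samples.

### B. Dependence on the Compression Error

Let (3) hold with $\epsilon\in(0,\frac12]$. Taking $u=0$, and then comparing $u$ with $-u$, gives $\|\Pi g\|_2\le\epsilon$ and $\|\Pi G\|_\infty\le\epsilon$. Hence
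$$\big\|\Pi\,[\,g\ \ G/(s+1)\,]\big\|_w^2\le\tfrac32\epsilon^2,\qquad\|\Pi G\|_w\le C\bar\epsilon. \tag{14}$$
The second bound follows from the first by (4) for $(\mathcal A,\mathcal B)$, as in Lemma 4.

The next result shows that small $\epsilon$ implies small $\rho$. For symmetric networks the order doubles, an effect familiar from Galerkin approximation of self-adjoint problems.

**Theorem 3.** *Let Assumption 1 and (3) hold, let $\mathcal K=\mathcal K_P$ with $\beta\ge\|F_\star\|$, and let $\sqrt m\,\bar\epsilon\le1/C$.*

*i) We have $\rho\le C\sqrt m\,\|F_\star\Pi\|\,\bar\epsilon\le C\sqrt m\,\bar\epsilon$.*

*ii) Suppose also that $A=A^\top$ and $Q=\alpha I+BQ_1B^\top$ with $|\alpha|,\|Q_1\|\le\mu$. Then $\rho\le C\sqrt m\,\bar\epsilon^{\,2}$. If Assumption 2 holds with $\delta=\epsilon^2$, every iterate $F_k$ of Algorithm 1 is stabilizing and*
$$J(F_k)-J(F_\star)\le Cm\,\epsilon^4\log^4(1/\epsilon).$$

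*Proof.* i) The gain $F=F_\star P^\top P$ belongs to $\mathcal K_P$, and $T_F=-F_\star\Pi\,\mathbf x$ with $\mathbf x=[g\ \ \eta G]+G\mathbf u$ as in Lemma 5. Since $\|\mathbf u\|_\infty\le C$, (14) gives $\|\Pi\mathbf x\|_w\le C\bar\epsilon$. By (1), $\|T_F\|_2\le C\sqrt m\|F_\star\Pi\|\bar\epsilon$. Lemma 6 gives $\rho\le2\|T_F\|_2$.

ii) The Riccati equation reads $AW_\star+W_\star A_\star+Q=0$, so
$$F_\star^\top=\int_0^\infty e^{At}Qe^{A_\star t}B\,dt.$$
Put $p(t)=\int_t^\infty e^{At'}B\,dt'$ and $f(t)=F_\star e^{A_\star t}B$. In the term containing $\alpha$, substitute $e^{A_\star t}B=e^{At}B-\int_0^te^{A(t-t')}Bf(t')\,dt'$ and exchange the integrals. This gives
$$F_\star^\top=\frac\alpha2\Big(p(0)-\int_0^\infty p(t)f(t)\,dt\Big)+\int_0^\infty e^{At}B\,Q_1B^\top e^{A_\star t}B\,dt.$$
Let $q$ be a unit vector in the range of $\Pi$. Then $|q^\top p(0)|=|q^\top G(0)|\le\epsilon$. By (14) and Cauchy–Schwarz, $|q^\top p(t)|\le\epsilon+C\sqrt t\,\bar\epsilon$, and $q^\top$ times the last integral has norm at most $C\bar\epsilon$. Since $\|f(t)\|\le Ce^{-t/C}$, we conclude that $\|F_\star\Pi\|\le C\bar\epsilon$. Now use i) and Theorem 2, noting that $\bar\delta\le C\bar\epsilon^{\,2}$. ∎

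If only $\xi$ and $u$ are recorded, one can still run Steps 1–3 with $L=P$. All learning then takes place in dimension $\hat n$, as in [1].

**Proposition 1.** *Let Assumptions 1–2 and (3) hold, with $\epsilon\le\delta$ and $\sqrt m\,\bar\delta\le1/C$. Then $L=P$ satisfies (6), the gain $F=K_\star P$ is stabilizing, and*
$$J(F)-J(F_\star)\le Cm\,\delta^2.$$

*Proof.* By (5) and (14), $\|\Pi X\|^2\le\kappa(\frac32\epsilon^2+\delta^2)$, which gives (6). Since $\tilde T_{K_\star}=0$, Lemma 5 shows that $\|T_F\|_2\le C\sqrt m\,\bar\delta$ and that the first column of $T_F$ has norm at most $C\sqrt m\,\delta$. By Lemma 6, $F$ is stabilizing and $\|(I+T_FH)^{-1}\|_\infty\le2$. Completion of squares identifies $J(F)-J(F_\star)$ with the squared norm of the first column of $(I+T_FH)^{-1}T_F$. ∎

## V. Extension to Semi-Stable Systems

We use the deflation of [1, Section V]. Suppose that $A$ has a simple zero eigenvalue with known eigenvector $v$, that its other eigenvalues are stable, and that $Qv=0$. Let the rows of $U$ be an orthonormal basis of $v^\perp$.

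**Proposition 2.** *Theorems 2–3 and Proposition 1 apply to the data $Ux$, with their hypotheses imposed on $(UAU^\top,UB,Ux_0,UQU^\top)$. If $F$ is a resulting gain, then $u=-FUx$ has the same cost on the original network. The matrix $A-BFU$ annihilates $v$, and its other eigenvalues are stable.*

*Proof.* From $Av=0$ and $Qv=0$ we get $UA=(UAU^\top)U$ and $Q=U^\top(UQU^\top)U$. So $Ux$ obeys the deflated dynamics and determines the cost. In the basis $(U^\top,v)$, the closed-loop matrix is block triangular, with diagonal blocks $UAU^\top-UBF$ and $0$. ∎

The consensus example of [1] uses the weight $\alpha\sum_i(x_1-x_i)^2$. This equals $\alpha|x|^2+\alpha nx_1^2$ on vectors with zero sum, and node 1 is actuated. With symmetric link weights, that example has the structure required in Theorem 3 ii), although its $\mu$ grows with $n$.

## VI. Examples

### A. Case 1: The Exponents Two and Four Are Sharp

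Fix $\beta$ and $\eta$. For $c\in\{0,1\}$ and $\sigma\downarrow0$, take
$$A=\begin{bmatrix}-1&c\\0&-3\end{bmatrix},\quad B=x_0=\begin{bmatrix}1\\\sigma\end{bmatrix},\quad Q=3I,\quad P=[1\ \ 0].$$
Assumption 1 holds with a fixed $\mu$, and (3) holds with $\epsilon=\sigma$.

Write $F_\star=[f_1\ f_2]$ and $W_\star=(w_{ij})$. The off-diagonal entry of the Riccati equation gives
$$f_2=\frac{cw_{11}+4\sigma w_{22}}{4+f_1}.$$
As $\sigma\to0$ we have $f_1,w_{11}\to1$, and $w_{22}\to\frac12$ if $c=0$. So $f_2\to\frac15$ for $c=1$, and $f_2/\sigma\to\frac25$ for $c=0$.

In both cases the optimal trajectory satisfies $x_1\to e^{-2t}$ and $x_2/\sigma\to2e^{-3t}-e^{-2t}$ in $\mathcal L_2$. These limits are linearly independent. Hence there is $c_0>0$ such that, for small $\sigma$ and all $F=[f\ \ 0]$,
$$\|T_F\|_2\ge\|(f-f_1)x_1-f_2x_2\|_2\ge c_0\,\sigma|f_2|.$$
Since $x_0=B$, we have $\mathcal E(F)=(1+\eta^2)(J(F)-J(F_\star))$. By Lemma 6, every stabilizing gain in $\mathcal K_P$ loses at least a constant times $\epsilon^2$ when $c=1$. In the symmetric case $c=0$ it loses at least a constant times $\epsilon^4$.

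### B. Case 2: Stability of the Projected Model Is Not Enough

Take $P=[I_2\ \ 0]$, $Q=\operatorname{diag}(1,0,0)$, $x_0=(0,\sigma,0)^\top$ and
$$A=\begin{bmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{bmatrix}-\tfrac34\sigma I,\qquad B=\sigma\begin{bmatrix}1\\0\\-16\end{bmatrix}.$$
Again $\mu$ is fixed as $\sigma\downarrow0$, and $\epsilon=O(\sigma)$. The matrix $PAP^\top$ is Hurwitz.

The Riccati equation of the reduced model of [1] gives $w_{11}=1/(2\sigma)$ and $w_{12}=1/(4\sigma^2)$. Its LQR gain is therefore $\hat F=[\frac12\ \ \frac1{4\sigma}]$. The characteristic polynomial of $A-B\hat FP$ tends to
$$s^3+3s^2-s+\tfrac34,$$
which has a negative coefficient and hence a root in the open right half-plane.

So the exact optimum of the projected model destabilizes the plant for all small $\sigma$. The small-gain hypothesis of Theorem 1 fails for this gain, however small $\epsilon$ is. Theorem 2 and Proposition 1 apply to this family once $\sigma$ and $\delta$ are small, with $\beta\geq\|F_\star\|$ in the former and $\epsilon\le\delta$ in the latter.

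## VII. Conclusion

For a stable network, the best bounded gain on a compressed state can be learned from one trajectory, up to the accuracy of the data, provided that its excess cost is small. The comparison includes a positively weighted cost of actuator impulses. The unavoidable loss is at most of second order in the compression error, and of fourth order for symmetric networks with compatible weights, up to logarithms.

The polynomial constants have not been optimized, and the thresholds are likely to be conservative. We have not tested the method numerically. It remains open whether the logarithms can be removed, and whether a similar guarantee holds for unstable plants.
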